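# Optimal Regret of Online Nonlinear AUC Maximization With Fixed Budgets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernelized online imbalanced learning (KOIL) ranks streaming data using two buffers of $N$ support vectors, and compares each new instance with its $k$ nearest neighbors of the opposite class. Its known $O(\sqrt T)$ regret bound assumes that no support vector is ever removed. We lift this assumption. First, for first-in-first-out (FIFO) buffers, we give deterministic update rules with regret $O(\ln T+T/(k^{2/3}+\ln^2N+M))$ for every bounded kernel and every stream. Here $M\ge0$ is the number of trials for which a removed instance may still be used, and KOIL has $M=0$. Second, we prove that no compensation scheme can improve the term linear in $T$ by more than a constant factor. Third, we settle the open question on the regret of the original compensation scheme. Its best worst-case regret per trial is of order $k^{-1/2}$ with FIFO buffers, and need not vanish at all with reservoir sampling. Finally, we extend the main upper bound to the squared hinge loss.**

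***Index Terms*—AUC maximization, budget, compensation, kernel, minimax regret.**

## I. Introduction

Imbalanced data streams call for a learner that ranks the rare class well, captures nonlinear structure, and uses bounded memory. The KOIL algorithm of Hu *et al.* [1], [2] addresses these needs by gradient descent on a localized surrogate of the area under the ROC curve (AUC). It keeps one buffer per class. When a buffer overflows, it removes a support vector and passes its weight to the most similar remaining one.

The main theorem of [1] bounds the regret after $T$ trials by $O(\sqrt T)$, but only for the update without removal. For the compensated update, Hu *et al.* report a bound proportional to $T$ and ask for a tighter one. They also note that their theorem favors $k=1$, while their experiments favor $k\approx N/10$.

Three obstacles separate this question from ordinary budgeted kernel learning.

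1) *Prescribed removal:* The buffers define the loss, and the learner does not choose what leaves them.
2) *Late updates:* A support vector can receive weight just before its removal, so old support vectors need not have small weights.
3) *Cancellation:* A pairwise gradient is a difference of two features. Losing one of them can cause an error much larger than the gradient itself.

We overcome these obstacles with the following contributions. Rates are stated with the total penalty $Ck$ of a trial held fixed.

1) We prove the regret bound $O(\ln T+T/\Lambda)$ for FIFO buffers, where $\Lambda=k^{2/3}+\ln^2N+M$. The logarithmic term in $\Lambda$ comes from a new compensation scheme that combines projection with many learning rates. Its average regret vanishes as $N$ grows, even when $k=1$ and $M=0$.
2) We prove a matching lower bound $\Omega(T/\Lambda)$ for all ways of assigning weights to the stored instances.
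3) We analyze both published algorithms. FIFO++ has regret $O(\sqrt T+T/\sqrt k)$, and the second term is tight. The reservoir version RS++ can have constant regret per trial for arbitrarily large budgets.

## II. Related Work

Three lines of work are relevant: online AUC maximization, budgeted kernel learning, and learning with limited retention.

Buffers were introduced to online AUC maximization in [3], and Kar *et al.* [4] analyzed finite buffers for general pairwise losses. Ding *et al.* [5] use approximate feature maps for nonlinear classifiers. Luo *et al.* [6] obtain logarithmic regret for a different, moment-based surrogate, and their kernel variant also uses FIFO buffers with a weight transfer. A survey is given in [7]. For the localized risk, the closest results that we know remain those of [1] and [2].

In budgeted kernel learning, truncation appears in [8], projection in [9], and the treatment of removal as a gradient error in [10]. We use all three ideas. For pointwise convex losses and $B$ support vectors, the known worst-case rate is $\sqrt T+T/\sqrt B$ [11], [12]. There the learner decides which instances to keep, so these results do not apply to prescribed buffers. Without a budget, strong convexity gives $O(\ln T)$ regret [13].

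Learners restricted to recent data are studied in [14] and [15]. In those models, a complete observation remains accessible for a full window. In KOIL, half of a gradient may disappear after one trial.

Our proofs also borrow the comparison with block means used in [16], the Helson–Szegő idea for bounding truncations in weighted norms [17], and the binary-tree factorization of prefix sums [18], [19].

To our knowledge, no earlier result gives an average regret that vanishes with the budget for the buffers and risk of KOIL, or a matching lower bound.

## III. KOIL With Fixed Budgets

### A. Notations and Problem Definition

Let $\kappa$ be a kernel with Hilbert space $\mathcal H$ and $\kappa(\mathbf x,\mathbf x)\le X^2$. The stream consists of instances $\mathbf z_t=(\mathbf x_t,y_t)$ with $y_t\in\{-1,+1\}$. Fix a penalty $C>0$ and integers $N\ge2$, $1\le k\le N$, and $M\ge0$. We write
$$\psi_t=y_t\kappa(\mathbf x_t,\cdot),\qquad \Gamma=CkX,\qquad \Lambda=k^{2/3}+\ln^2N+M .$$
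The *weight* of $\mathbf z_i$ in an expansion is the coefficient of $\psi_i$. The letter $c$ denotes a positive absolute constant whose value may change.

Unless stated otherwise, each class has a FIFO buffer holding its latest $N$ instances. Thus at most one instance is removed per trial, and $\mathbf z_s$ is not removed before trial $s+N$.

An instance is *available* at trial $t$ if it was buffered at the start of one of the trials $t-M,\dots,t$. At most $2N+M$ instances are available. Before seeing $\mathbf z_t$, the learner chooses $f_t$ in the span of the available $\psi_i$. It then incurs the localized risk of [1],
$$\hat{\mathcal L}_t(f)=\tfrac12\|f\|^2+C\sum_{i\in\mathcal N_t}\big[1-\langle f,\psi_t+\psi_i\rangle\big]_+ . \tag{1}$$
Here $\mathcal N_t$ indexes the $k$ nearest instances in the opposite buffer, or all of them if there are fewer. The regret is
$$R_T(u)=\sum_{t=1}^T\big(\hat{\mathcal L}_t(f_t)-\hat{\mathcal L}_t(u)\big),\qquad R_T=\sup_{u\in\mathcal H}R_T(u). \tag{2}$$

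The statement in [1] evaluates the loss after a descent step on $\mathbf z_t$, and its proof bounds that quantity by (2). Our upper bounds likewise hold after any descent step. Lower bounds require (2), since a learner that has already seen $\mathbf z_t$ can simply minimize (1).

### B. Reduction to Quadratic Losses

Let $c_{t,i}=C$ if the $i$th hinge term is positive at $f_t$, and $c_{t,i}=0$ otherwise. Define
$$g_t=\sum_{i\in\mathcal N_t}c_{t,i}(\psi_t+\psi_i),\qquad q_t(f)=\tfrac12\|f-g_t\|^2 . \tag{3}$$
Then $\|g_t\|\le2\Gamma$. Since $-g_t$ is a subgradient of the hinge part at $f_t$,
$$\hat{\mathcal L}_t(f_t)-\hat{\mathcal L}_t(u)\le q_t(f_t)-q_t(u). \tag{4}$$
The mean of the $g_t$ minimizes $\sum_tq_t$. To bound $R_T$, it therefore suffices to bound the quadratic regret for $\|u\|\le2\Gamma$.

The gradient update without removal is
$$F_{t+1}=(1-\eta_t)F_t+\eta_tg_t,\qquad 0<\eta_t\le1. \tag{5}$$
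The published algorithms start at zero, apply (5) with a constant rate, and move the weight of the removed instance to the most similar buffered instance of its class [1, eq. (8) and Algorithm 3]. FIFO++ uses FIFO buffers, and RS++ uses reservoir sampling.

### C. Update Rules

We use one rule for each term of $\Lambda$. Each starts at $f_1=0$, and none needs to know $T$.

*1) Plain Removal:* Apply (5) with $\eta_t=\max\{2/(t+1),k^{-2/3}\}$, and delete the term of the removed instance.

*2) Block Averaging ($M\ge8$):* Divide the trials into blocks of length $m=\lfloor M/2\rfloor$. In the first block, apply (5) with $\eta_t=2/(t+1)$. Start each later block from the mean of $g_t$ over the preceding block, and use $\eta=4/m$. Only the latest $M$ gradients are involved, so all instances used are available.

*3) Multirate Projection:* Divide the trials into blocks of length $N$. In the first block nothing is removed, and we apply (5) with $\eta_t=2/(t+1)$. Each later block runs Algorithm 1 with
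$$L=\lceil\tfrac12\log_2N\rceil,\qquad \lambda_j=2^{-j},\qquad w_j=\frac{2j-1}{L^2}\quad(1\le j\le L).$$
Note that $\sum_{j\le l}w_j=l^2/L^2$.

**Algorithm 1** Multirate Projection on One Block

1. Call the instances buffered at the start of the block *old*. Set $A^j=B^j=0$ for $j=1,\dots,L$.
2. At each trial $t$ of the block:
   - Predict with $f_t=\sum_jw_j(A^j+B^j)$.
   - Receive $\mathbf z_t$ and compute $g_t$ and $o_t=\sum_{i\in\mathcal N_t,\ i\text{ old}}c_{t,i}\psi_i$.
   - Update the buffers. Let $P_{t+1}$ be the orthogonal projection onto the span of the old instances that remain.
   - For every $j$, set
$$A^j\leftarrow(1-\lambda_j)A^j+\lambda_j(g_t-o_t),\qquad B^j\leftarrow P_{t+1}\big((1-\lambda_j)B^j+\lambda_jo_t\big).$$

An instance arriving during a block stays throughout it, so $f_t$ uses only buffered instances. A removal requires one least-squares problem of size at most $2N$, shared by all $j$. The removed instance is never needed again.

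## IV. Regret Analysis

We begin with three auxiliary results. The first is the standard analysis of gradient descent [13].

*Lemma 1:* Let $F_t$ follow (5) with $\|F_1\|\le2\Gamma$, and put $d_t=\|F_t-u\|$. Then
$$q_t(F_t)-q_t(u)=\frac{(1-\eta_t)d_t^2-d_{t+1}^2}{2\eta_t}+\frac{\eta_t}2\|F_t-g_t\|^2 . \tag{6}$$
If $\eta_t=2/(t+1)$, the sum of (6) over $n$ trials is at most $16\Gamma^2\ln(n+1)$. If $\eta_t=\eta$, it is at most
$$\frac{d_1^2}{2\eta}+8\eta\Gamma^2n-\frac12\sum_{t\le n}d_t^2 . \tag{7}$$

The second shows that a removed instance has received weight $O(C)$, although the total weight can be $2Ck$.

*Lemma 2:* Suppose $F_1=0$ and $1/\eta_{t+1}\le1/\eta_t+1$ for all $t$. If $\mathbf z_i$ is removed at trial $t$, its weight in the function $F_{t+1}$ given by (5) is at most $2C$.

The third controls the error of projection. On square-summable sequences $v:\mathbb Z\to\mathcal H$, with norm $\|\cdot\|_2$, define
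$$(H_jv)_t=\sum_{s<t}\lambda_j(1-\lambda_j)^{t-s-1}v_s,\qquad H=\sum_jw_jH_j,$$
$$\|v\|_*^2=\sum_jw_j\|H_jv\|_2^2+L^{-2}\|v\|_2^2 .$$

*Lemma 3:* Let $(P_t)_{t\in\mathbb Z}$ be orthogonal projections with nonincreasing ranges, and let $o$ be square-summable with $P_to_t=o_t$. Put $D_t=(I-P_t)(Ho)_t$. Then, for every square-summable $v$,
$$\|D\|_2\le\frac cL\|o\|_2,\qquad |\langle v,D\rangle|\le\frac cL\|v\|_*\|o\|_2 .$$

Appendixes A and B prove these lemmas. We can now state the main result.

*Theorem 1:* For every kernel with $\kappa(\mathbf x,\mathbf x)\le X^2$, every stream, and every $T$,
$$R_T\le16\Gamma^2\ln(T+1)+\Gamma^2T\cdot
\begin{cases}12\,k^{-2/3}&\text{for plain removal,}\\ 32/\lfloor M/2\rfloor&\text{for block averaging,}\\ c/\ln^2N&\text{for multirate projection.}\end{cases}$$
Consequently, a rule chosen from $N$, $k$, and $M$ alone achieves
$$R_T\le c\,\Gamma^2\left(\ln(T+1)+\frac{T}{k^{2/3}+\ln^2N+M}\right). \tag{8}$$

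*Theorem 2:* Let $k\le N/10$, $M\le N$, and $T\ge6N$. Take the linear kernel on the ball of radius $X$ in a suitable dimension $O(N)$, with Euclidean nearest neighbors. For every learner, even a randomized one that remembers the entire past when choosing its weights, some fixed stream forces
$$\mathbb E R_T\ge c\,T\min\{\Gamma^2/\Lambda,\ Ck\}.$$

The proofs are in Appendixes C and D. We draw four consequences.

1) In the original model $M=0$, we have $\ln(T+1)=O(T/\Lambda)$ for $T\ge N$. Also, the zero function has regret at most $CkT$. Under the conditions of Theorem 2, the minimax regret over bounded kernels is therefore
$$\Theta\left(T\min\left\{\frac{\Gamma^2}{k^{2/3}+\ln^2N},\ Ck\right\}\right).$$
2) For fixed $Ck$, more neighbors reduce the cost of the budget. With $k=N/10$, the $O(\sqrt T)$ rate of [1] is attained with $N$ of order $T^{3/4}$ and $M=0$. For $k\ge\ln^3N$ in the range of Theorem 2 with $M=0$, compensation cannot improve the rate $\Gamma^2Tk^{-2/3}$ of plain removal whenever that rate is below $CkT$.
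3) Block averaging is the elementary case, and we include it to complete the tradeoff. It attains $O(\sqrt T)$ regret with $\sqrt T$ extra slots for any $k$.
4) Theorem 1 needs neither the descent condition nor the lower bound on neighbor similarities assumed in [1]. Its constant for multirate projection is large, so that bound describes an order of growth.

We next turn to the published compensation scheme.

*Theorem 3:* Let the learning rate $\eta$ be constant.

(a) Suppose $\eta\le1/2$ and $\|\psi_t+\psi_i\|\le c_p$ for all $t$ and $i\in\mathcal N_t$. Then FIFO++ satisfies, for every $u$,
$$R_T(u)\le\frac{\|u\|^2}{2\eta}+\eta(Ckc_p)^2T+\frac{16\Gamma^2T}{k\eta}. \tag{9}$$
The last term is absent if nothing is removed. With $\eta=\frac12\max\{T^{-1/2},k^{-1/2}\}$, we have $R_T\le c\,\Gamma^2(\sqrt T+T/\sqrt k)$.

(b) Suppose $CkX^2<1/4$ and $k_0\le k<N$, where $k_0$ is an absolute constant. For every $\eta\in(0,1)$, there is a stream with a linear kernel on which FIFO++ has $\liminf_TR_T/T\ge c\,\Gamma^2/\sqrt k$.

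(c) Suppose $CkX^2<1/4$, $N$ is sufficiently large, and $T=N^2$. For every $\eta\in(0,1)$, there is a stream with a linear kernel on which RS++ has $\mathbb ER_T\ge c\,\Gamma^2T$.

Appendix E contains the proof. Without removal, (9) implies the bound of [1, Th. 1] for $\eta\le1/2$. Part (b) shows that the rules of Theorem 1 have a strictly better order than FIFO++, both as $k$ grows and as $N$ grows with $k\ge k_0$ fixed.

## V. Extension to a Smooth Pairwise Hinge Loss

Now square each hinge term in (1), as in [1, Sec. V], and denote the resulting regret by $\tilde R_T$. We run the same rules, but predict with the projection $\tilde f_t$ of $f_t$ onto the ball of radius $r=\sqrt{Ck/2}$. In (3) we use
$$c_{t,i}=2C\big[1-\langle\tilde f_t,\psi_t+\psi_i\rangle\big]_+ .$$
This projection is a rescaling, so it adds no support vectors.

*Theorem 4:* The bounds of Theorem 1 hold for $\tilde R_T$ with $\Gamma$ replaced by $2(1+2Xr)\Gamma$.

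The proof is in Appendix F.

## VI. Conclusion

We extended the regret analysis of KOIL to fixed budgets, determined the minimax cost of FIFO removal, and answered the question on the original compensation scheme for both buffer policies.

Several questions remain. We have not determined the best compensation for reservoir sampling, and Theorem 2 does not cover $k>N/10$. Our lower bounds use high-dimensional features, so faster rates may hold for smooth kernels in low dimension. We have also not evaluated the new rules experimentally.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Equation (6) is a rearrangement of
$$d_{t+1}^2=(1-\eta_t)d_t^2+\eta_t\|g_t-u\|^2-\eta_t(1-\eta_t)\|F_t-g_t\|^2 .$$
By convexity $\|F_t\|\le2\Gamma$, so the last term of (6) is at most $8\eta_t\Gamma^2$. For $\eta_t=2/(t+1)$, every $d_t^2$ has a nonpositive coefficient in the sum, and $\sum_{t\le n}\eta_t\le2\ln(n+1)$. For constant $\eta$, telescoping gives (7). □

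*Proof of Lemma 2:* We have $F_{t+1}=\sum_{s\le t}\beta_sg_s$, where $\beta_s=\eta_s\prod_{r=s+1}^t(1-\eta_r)$. These coefficients sum to at most one, and the hypothesis makes them nondecreasing in $s$. Since $t\ge i+N$, we get $\beta_i\le1/N$. The weight of $\mathbf z_i$ is at most $Ck$ in $g_i$ and at most $C$ in every other $g_s$. Its total weight is at most $Ck/N+C\le2C$. □

## Appendix B: Proof of Lemma 3

*Proof:* We use Fourier series in the complexification of $\mathcal H$. Put $s=|1-e^{-i\omega}|$. The multiplier of $H_j$ satisfies
$$\hat H_j=\frac{\lambda_j(e^{-i\omega}-1+\lambda_j)}{\lambda_j^2+(1-\lambda_j)s^2},\qquad|\hat H_j|^2=\frac{\lambda_j^2}{\lambda_j^2+(1-\lambda_j)s^2}.$$
Using $1-\cos\omega=s^2/2$, $|\sin\omega|\le s$, and $\lambda_j\le1/2$, we obtain
$$|\hat H_j|^2-\lambda_j\le\operatorname{Re}\hat H_j\le|\hat H_j|^2,\qquad|\operatorname{Im}\hat H_j|\le\min\{s/\lambda_j,\ 2\lambda_j/s\}. \tag{10}$$
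Let $\rho=\sum_jw_j|\hat H_j|^2+L^{-2}$. Then $L^{-2}\le\rho\le2$, and Parseval's identity gives $\|v\|_*^2=\frac1{2\pi}\int\rho\,\|\hat v\|^2d\omega$.

*Step 1: $H$ is nearly self-adjoint.* Let $l$ be the number of indices $j$ with $\lambda_j\ge s$. For these indices $|\hat H_j|^2\ge1/2$, so $\rho\ge(l^2/2+1)/L^2$. By (10),
$$L^2|\operatorname{Im}\hat H|\le\sum_{j\le l}(2j-1)2^{j-l}+2\sum_{l<j\le L}(2j-1)2^{l+1-j}\le12(l+1).$$
Since $l+1\le\sqrt3\sqrt{l^2/2+1}$, it follows that
$$|\operatorname{Im}\hat H|\le\frac{21\sqrt\rho}{L}\le21\rho,\qquad\|(H-H^*)v\|_2\le\frac{42}L\|v\|_* . \tag{11}$$

*Step 2: The projections are bounded in $\|\cdot\|_*$.* Define $(Pv)_t=P_tv_t$ and $Q=I-P$. Put $\delta=\sum_jw_j\lambda_j\le3/L^2$ and $Z=H+(\delta+L^{-2})I$. By (10) and (11),
$$\rho\le\operatorname{Re}\hat Z\le4\rho,\qquad|\hat Z|\le25\rho .$$
The vector $(ZQv)_t$ is a combination of the vectors $(I-P_r)v_r$ with $r\le t$. Each is orthogonal to the range of $P_t$. Hence $\langle ZQv,Pv\rangle=0$, and
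$$\|Pv\|_*^2\le\langle ZPv,Pv\rangle=\langle Zv,Pv\rangle\le25\|v\|_*\|Pv\|_* .$$
Therefore $\|Qv\|_*\le26\|v\|_*$.

*Step 3: Conclusion.* The vector $(H^*o)_t$ is a combination of the $o_r$ with $r>t$, so it lies in the range of $P_t$. Thus $QH^*o=0$ and $D=Q(H-H^*)o$. By (11),
$$\|D\|_2\le\frac{42\sqrt2}L\|o\|_2,\qquad|\langle v,D\rangle|=|\langle(H^*-H)Qv,o\rangle|\le\frac{42\cdot26}L\|v\|_*\|o\|_2 .\qquad\square$$

## Appendix C: Proof of Theorem 1

*Proof:* By (4), it suffices to bound the quadratic regret for $\|u\|\le2\Gamma$. The only property of the coefficients in (3) that we use is $0\le c_{t,i}\le C$.

*1) Plain Removal:* Write $f_{t+1}+\Delta_t=(1-\eta_t)f_t+\eta_tg_t$, where $\Delta_t$ is the deleted term. Deletion does not alter the other weights, so Lemma 2 gives $\|\Delta_t\|\le2\Gamma/k$. All weights are nonnegative and sum to at most $2Ck$, so $\|f_t\|\le2\Gamma$.

With $d_t=\|f_t-u\|$, Young's inequality gives
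$$\|f_{t+1}+\Delta_t-u\|^2\ge(1-\eta_t/2)d_{t+1}^2-2\|\Delta_t\|^2/\eta_t .$$
Substituting this into the one-step identity (6),
$$q_t(f_t)-q_t(u)\le\Big(\frac1{2\eta_t}-\frac12\Big)d_t^2-\Big(\frac1{2\eta_t}-\frac14\Big)d_{t+1}^2+8\eta_t\Gamma^2+\frac{4\Gamma^2}{k^2\eta_t^2}.$$
The distance terms have a nonpositive sum, because $\eta_1=1$ and $1/\eta_{t+1}\le1/\eta_t+1/2$. The bound follows from $k^{-2/3}\le\eta_t\le k^{-2/3}+2/(t+1)$.

*2) Block Averaging:* If there is only one block, apply Lemma 1. Otherwise, let $\bar g_b$ be the mean over block $b$ and put $\delta_b=\|\bar g_b-u\|$. On a full block,
$$\sum_t\big(q_t(\bar g_b)-q_t(u)\big)=-m\delta_b^2/2 .$$
Apply Lemma 1 with comparator $\bar g_b$ on every block but the last, and with $u$ on the last. The regret against $u$ is at most

- $16\Gamma^2\ln(T+1)-m\delta_1^2/2$ on the first block;
- $m(\delta_{b-1}^2+\delta_b^2)/4+32\Gamma^2-m\delta_b^2/2$ on an intermediate block $b$;
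- $m\delta_{b-1}^2/8+32\Gamma^2$ on the last block $b$.

Each $\delta_b^2$ has a nonpositive total coefficient, and at most $T/m$ blocks follow the first. This gives the bound.

*3) Multirate Projection:* Lemma 1 handles the first block. Number the trials of a later block $1,\dots,n$, where $n\le N$. Let $P_1$ project onto the span of all old instances. Put $v_t=g_t-u$. Outside the block, extend $v$ and $o$ by zero and $P_t$ by its end values. Then $P_to_t=o_t$ and $\|o\|_2^2\le\Gamma^2n$.

Let $F^j_t$ follow (5) from zero with rate $\lambda_j$, and put
$$F_t=\sum_jw_jF_t^j,\qquad E=\sum_jw_j\sum_{t=1}^n\|F_t^j-u\|^2 .$$
Since $P_{t+1}P_t=P_{t+1}$, induction shows that $B^j=P_t(H_jo)_t$ at the start of trial $t$. Also $A^j=F_t^j-(H_jo)_t$. Hence $f_t=F_t-D_t$, with $D$ as in Lemma 3, and
$$q_t(f_t)=q_t(F_t)+\langle v_t,D_t\rangle+\langle u-F_t,D_t\rangle+\tfrac12\|D_t\|^2 . \tag{12}$$

Convexity, (7), and $\sum_jw_j\lambda_j\le3/L^2$ give
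$$\sum_{t=1}^n\big(q_t(F_t)-q_t(u)\big)\le2\Gamma^22^L+24\Gamma^2n/L^2-E/2 . \tag{13}$$
Since $\sum_t\|F_t-u\|^2\le E$, the last two terms of (12) sum to at most
$$E/4+\tfrac32\|D\|_2^2\le E/4+c\,\Gamma^2n/L^2 . \tag{14}$$

It remains to bound $\langle v,D\rangle$. Within the block, $(H_jv)_t=F_t^j-u+(1-\lambda_j)^{t-1}u$. After the block, this sequence decays by the factor $1-\lambda_j$ from a norm of at most $4\Gamma$. Thus
$$\|H_jv\|_2^2\le2\sum_{t=1}^n\|F_t^j-u\|^2+24\Gamma^2/\lambda_j ,$$
and so $\|v\|_*^2\le2E+24\Gamma^22^L+16\Gamma^2n/L^2$. Lemma 3 and Young's inequality yield
$$\langle v,D\rangle\le\tfrac18\|v\|_*^2+c\,\Gamma^2n/L^2\le E/4+3\Gamma^22^L+c\,\Gamma^2n/L^2 . \tag{15}$$

When (13)–(15) are added, $E$ cancels. The block contributes at most $5\Gamma^22^L+c\,\Gamma^2n/L^2$. There are at most $T/N$ such blocks, and $2^L\le2\sqrt N$. Their total is at most $c\,\Gamma^2T/\ln^2N$.

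Finally, (8) follows by using the rule for the largest term of $\Lambda$. If that term is $M$ and $M<8$, then $\Lambda<24$ and plain removal suffices. □

## Appendix D: Proof of Theorem 2

*Proof:* Multiplying the instances by $a$, the functions by $1/a$, and $C$ by $1/a^2$ divides the losses, $\Gamma^2$, and $Ck$ by $a^2$. We may therefore take $X=2$.

We construct a random stream, independent of the learner, whose average gradient points along a unit vector $e_0$ that the available instances approximate poorly. Distinct basis vectors named below are orthonormal. The number $\mu\in(0,1]$ is chosen at the end.

*Step 1: The vectors.* Let $\ell=\lceil\log_2N\rceil+1$, and take a basis vector $e_J$ for each dyadic subinterval $J$ of $\{1,\dots,2^{\ell-1}\}$. Define
$$p_i=\ell^{-1/2}\sum_{J\ni i}e_J,\qquad b_i=\ell^{1/2}\sum_{J\in\mathcal J_i}e_J ,$$
where $\mathcal J_i$ partitions $\{1,\dots,i-1\}$ into at most $\ell$ dyadic intervals. Then
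$$\|p_i\|=1,\qquad\|b_i\|\le\ell,\qquad\langle b_i,p_{i'}\rangle=\mathbb I[i'<i].$$

Put $n=\lceil N/2\rceil$, $h=\lceil k^{2/3}\rceil$, and $\nu=\lfloor k/h\rfloor$, so that $k/2\le\nu h\le k$. Divide the positive integers into consecutive *epochs* of length $2k$. The first $\nu h$ indices of an epoch form $\nu$ consecutive *leading groups* of size $h$. Every other index is a group by itself. For $s\le n$ in epoch $i$ and group $\gamma$, let
$$a_s=p_i+e_\gamma .$$
The *window* of a leading group consists of the $k$ consecutive indices starting at its first index. It lies within the epoch, is a union of whole groups, and contains all later leading groups of that epoch.

*Step 2: The stream.* First fill both buffers with zero vectors, using $2N$ trials. Then repeat the following cycle of $4N$ trials as often as it fits, and pad the end with zeros.

1) *Load.* Present $n$ positive instances. Each is $\pm a_s$ with a fresh fair sign, where $s$ is the first index for which $+a_s$ has not appeared in this cycle. An epoch is *complete* if all its $2k$ vectors $+a_s$ appear.
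2) *Drain.* Present $N$ positive zeros. Just before the first vector $+a_s$ of a leading group of a complete epoch would be removed, insert $h$ negative *tests*
$$\mathbf x=\bar a-\mu e_0-\xi .$$
Here $\bar a$ is the mean of the $a_s$ over the group's window. The vector $\xi$ is a basis vector not yet used in this cycle, multiplied by a fresh fair sign.
3) *Flush.* Present negative zeros until the cycle ends.

All norms are at most 2, and $O(N)$ dimensions suffice. There are at most $n/2$ tests, so the flush lasts at least $2N\ge N+M$ trials. No nonzero instance remains available in the next cycle.

Outside the tests, all neighbors are zeros. The neighbors of a test are exactly the vectors $+a_s$ of its window. Indeed, for a buffered positive $a$,
$$\|\mathbf x-a\|^2-\|\mathbf x\|^2=\|a\|^2-2\langle\bar a,a\rangle .$$
This is negative for the window, where $\|a\|^2=2$ and $\langle\bar a,a\rangle>1$. It is nonnegative for every other positive instance.

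With probability at least $1/2$, a load has at least $N/4\ge2k$ plus signs. It then completes at least $N/(16k)$ epochs and produces at least $N/32$ tests. There are at least $T/(10N)$ cycles. The expected number of tests is thus at least $\theta T$, where $\theta=1/640$.

*Step 3: A vector orthogonal to the available instances.* Fix a test trial $t$. Say that index $s$ has *expired* if $+a_s$ has appeared in this cycle and is no longer available. Indices expire in order. Copies of $-a_s$ precede $+a_s$, so they too are unavailable once $s$ expires.

Let $i$ be the first epoch that has not fully expired. Let $\gamma$ be its last fully expired leading group, and put
$$b=b_i+(k/h)e_\gamma ,$$
omitting the second term if there is no such group. Then $b$ is orthogonal to every available positive instance.

Call an earlier test of this cycle *closed* if its leading group has fully expired, and *open* otherwise. The window of a closed test either lies in an epoch before $i$, or lies in epoch $i$ and contains $\gamma$. In both cases $\langle b,\bar a\rangle=1$. For an open test, $\langle b,\bar a\rangle=0$.

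There are at most $h+M$ open tests. The first leading group that has not fully expired accounts for at most $h$. Tests of later groups occur after the last member of that group leaves the buffer. That member is still available, so these tests lie within the last $M$ trials.

Set $b'=b-\sum_{\text{open}}\xi$. The preceding identities show that $e_0+\mu b'$ is orthogonal to every available instance. Therefore
$$\langle f_t,e_0\rangle=-\mu\langle f_t,b'\rangle,\qquad\|b'\|^2\le\Lambda':=\ell^2+(k/h)^2+h+M\le c\Lambda . \tag{16}$$

*Step 4: The regret.* Let $G_t=C\sum_{i\in\mathcal N_t}(\psi_t+\psi_i)$. Since $[x]_+\ge x$,
$$\hat{\mathcal L}_t(f)-\hat{\mathcal L}_t(0)\ge\tfrac12\|f\|^2-\langle f,G_t\rangle , \tag{17}$$
with equality if no margin $\langle f,\psi_t+\psi_i\rangle$ exceeds one.

The past determines whether trial $t$ is a test. Outside the tests, $G_t$ has conditional mean zero, so the learner's expected value of (17) is nonnegative. At a test, $G_t=Ck(\mu e_0+\xi)$. By (16), the conditional expectation is at least
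$$\tfrac12\|f_t\|^2+Ck\mu^2\langle f_t,b'\rangle\ge-\tfrac12(Ck)^2\mu^4\Lambda' .$$

Choose $\mu^2=\min\{\theta^2/(2\Lambda'),\,1/(Ck)\}$ and $u=\theta Ck\mu e_0$. The margins of $u$ are $0$ or $\theta Ck\mu^2\le1$, so (17) is an equality for $u$. Its expected sum is at most $-\frac12T(\theta Ck\mu)^2$. Hence
$$\mathbb ER_T\ge\tfrac12T(Ck\mu)^2(\theta^2-\mu^2\Lambda')\ge\tfrac14\theta^2T(Ck\mu)^2\ge c\,T\min\{\Gamma^2/\Lambda,\ Ck\}.$$
Some realization of the stream attains at least this expectation. □

## Appendix E: Proof of Theorem 3

*Proof of (a):* Let $F_t$ follow (5) from zero with the gradients $g_t$ produced by FIFO++. Summing (6) with $u=0$ gives
$$(1-\eta)\sum_t\|F_t-g_t\|^2\le\sum_t\|g_t\|^2\le(Ckc_p)^2T .$$
Summing (6) for general $u$ now bounds the quadratic regret of $F_t$ by the first two terms of (9).

By linearity, $f_t$ is obtained from $F_t$ by moving the weights of removed instances to buffered ones. By Lemma 2, each such weight is at most $2C$ at removal. It then shrinks by the factor $1-\eta$ per trial. The total moved weight is therefore at most $2C/\eta$, and $\|f_t-F_t\|\le4\Gamma/(k\eta)$. Since $\|f_t\|\le2\Gamma$,
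$$q_t(f_t)-q_t(F_t)\le\langle f_t-g_t,f_t-F_t\rangle\le16\Gamma^2/(k\eta).$$
This proves (9) for the quadratic regret, and (4) transfers it to $R_T(u)$. For the last assertion, take $\|u\|\le2\Gamma$ and $c_p=2X$. □

In the remaining proofs we rescale to $X=3$, which preserves $CkX^2$. All margins of the algorithm are at most $4CkX^2<1$, so every hinge term is active. Distinct basis vectors are again orthonormal.

*Proof of (b):* Suppose first that $\eta>1/(8\sqrt k)$. Present $k$ negative zeros, followed by positives that alternate between $e_0$ and $-e_0$. Every transfer goes to an identical copy, so $f_t$ follows (5). Hence $f_t+\eta g_t/(2-\eta)\to0$. The limiting regret per trial against zero is at least $\eta(Ck)^2/2\ge(Ck)^2/(16\sqrt k)$.

Now suppose that $\eta\le1/(8\sqrt k)$. Put $n=2N-1$, $y_t=(-1)^t$, and
$$\mathbf x_t=e'_t+e'_{t+2}+e_t+e_{t-n}+\frac1k\sum_{j=1}^{k-1}e_{t-n+2j}.$$
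All instances have the same norm, which is below 3, and all inner products are nonnegative. Within a class,
$$\langle\mathbf x_s,\mathbf x_t\rangle\le4\,\mathbb I[s=t]+\mathbb I[|s-t|=2]+2/k . \tag{18}$$
For $t>2N$, the buffered opposite instances with positive similarity to $\mathbf x_t$ are exactly the $k$ oldest. These are its neighbors. The oldest is $\mathbf x_{t-n}$, with similarity one. A removed $\mathbf x_s$ passes its weight to $\mathbf x_{s+2}$, since their similarity is at least $1>2/k$.

Let $W_t$ be the weight of $\mathbf z_{t-n}$ in $f_t$. For every $i\ge1$ with $t-2i>2N$, this weight includes the increments given at trial $t-2i$ to at least $\min\{i,k\}$ neighbors. With $\beta=(1-\eta)^2$,
$$\liminf_tW_t\ge\eta C\sum_{i\ge1}\min\{i,k\}\beta^i=\frac{\eta C\beta(1-\beta^k)}{(1-\beta)^2}\ge\frac{C\min\{1,k\eta\}}{32\eta}\ge\frac{C\sqrt k}4 .$$
Here we used $\beta\ge1/4$, $1-\beta\le2\eta$, $1-\beta^k\ge\frac12\min\{1,k\eta\}$, and $k\ge64$.

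Each class has total weight at most $Ck$. The instance $\mathbf z_{t-2}$ has received only its initial weight, which is at most $\eta Ck$. By (18),
$$\langle f_t,\psi_t\rangle\le Ck(\eta+2/k)-W_t,\qquad\sum_{i\in\mathcal N_t}\langle f_t,\psi_i\rangle\le8Ck .$$
The regret of trial $t$ against zero is therefore at least
$$-\langle f_t,g_t\rangle\ge CkW_t-(Ck)^2(\eta+10/k).$$
For $k\ge160^2$, its lower limit is at least $(Ck)^2/(16\sqrt k)$. □

*Proof of (c):* Present $k$ negative zeros. Each later instance is positive and is, independently with equal probabilities, the *hub* $3e_1$ or the vector $e_0+2e_1+2e'_t$.

Let $u=Ck(e_0+5e_1)/2$, whose margins are below one. Since $f_t$ is orthogonal to $e'_t$, the conditional expected regret of a trial $t>k$ is
$$\tfrac12\|f_t-u\|^2\ge(Ck)^2/8-\tfrac12Ck\langle f_t,e_0\rangle .$$
The first $k$ trials lower the regret by at most $k\|u\|^2/2=O(N)(Ck)^2$.

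The quantity $\langle f_t,e_0\rangle$ is the total weight on positive nonhubs, and is at most $Ck$. Two distinct nonhubs have similarity 5, a nonhub and a hub have similarity 6, and two hubs have similarity 9. Thus every transfer goes to a hub if one is present.

Reservoir sampling ignores the values of the instances. The full reservoir therefore contains a hub at all times, except with probability at most $T2^{-N}$. When it does, a nonhub carries only its own initial weight, and only if it was admitted. Each admitted instance then contributes at most $Ck$ to $\sum_t\langle f_t,e_0\rangle$. The expected number of admissions is at most $N(1+\ln T)$, so
$$\mathbb E\sum_t\langle f_t,e_0\rangle\le Ck\big(N(1+\ln T)+T^22^{-N}\big).$$
For $T=N^2$, we obtain $\mathbb ER_T\ge(1/8-o(1))(Ck)^2T$, uniformly in $k$ and $\eta$. Averaging gives a fixed stream. □

## Appendix F: Proof of Theorem 4

*Proof:* The new coefficients lie in $[0,2C(1+2Xr)]$. Appendix C therefore bounds the quadratic regret of $f_t$ with the stated replacement of $\Gamma$. Inequality (4) holds for the smooth risk at $\tilde f_t$. It remains to show that $q_t(\tilde f_t)\le q_t(f_t)$.

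Since $x[1-x]_+\le1/4$ for every real $x$, we have $\langle g_t,\tilde f_t\rangle\le Ck/2=r^2$. If $f_t\ne\tilde f_t$, then $\|\tilde f_t\|=r$ and $f_t$ is a multiple of $\tilde f_t$ by a factor above one. The derivative of $a\mapsto q_t(a\tilde f_t)$ is $ar^2-\langle g_t,\tilde f_t\rangle$, which is nonnegative for $a\ge1$. □

## References

[1] J. Hu, H. Yang, M. R. Lyu, I. King, and A. M.-C. So, "Online nonlinear AUC maximization for imbalanced data sets," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, no. 4, 2018.

[2] J. Hu, H. Yang, I. King, M. R. Lyu, and A. M.-C. So, "Kernelized online imbalanced learning with fixed budgets," in *Proc. AAAI*, 2015.

[3] P. Zhao, S. C. H. Hoi, R. Jin, and T. Yang, "Online AUC maximization," in *Proc. ICML*, 2011.

[4] P. Kar, B. K. Sriperumbudur, P. Jain, and H. Karnick, "On the generalization ability of online learning algorithms for pairwise loss functions," in *Proc. ICML*, 2013.

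[5] Y. Ding, C. Liu, P. Zhao, and S. C. H. Hoi, "Large scale kernel methods for online AUC maximization," in *Proc. ICDM*, 2017.

[6] J. Luo, D. Cheng, and B. Zhang, "Online AUC optimization based on second-order surrogate loss," arXiv:2510.21202, 2025.

[7] T. Yang and Y. Ying, "AUC maximization in the era of big data and AI: A survey," arXiv:2203.15046, 2022.

[8] J. Kivinen, A. J. Smola, and R. C. Williamson, "Online learning with kernels," *IEEE Trans. Signal Process.*, vol. 52, no. 8, 2004.

[9] F. Orabona, J. Keshet, and B. Caputo, "Bounded kernel-based online learning," *J. Mach. Learn. Res.*, vol. 10, 2009.

[10] Z. Wang, K. Crammer, and S. Vucetic, "Multi-class Pegasos on a budget," in *Proc. ICML*, 2010.

[11] P. Zhao, J. Wang, P. Wu, R. Jin, and S. C. H. Hoi, "Fast bounded online gradient descent algorithms for scalable kernel-based online learning," in *Proc. ICML*, 2012.

[12] J. Li and S. Liao, "Worst-case regret analysis of computationally budgeted online kernel selection," *Mach. Learn.*, vol. 111, 2022.

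[13] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[14] J. Schneider and K. Vodrahalli, "Online learning with bounded recall," in *Proc. ICML*, 2024.

[15] N. Immorlica, B. Lucier, M. Mobius, and J. Siderius, "Online algorithms with limited data retention," arXiv:2404.10997, 2024.

[16] D. Baby and Y.-X. Wang, "Optimal dynamic regret in proper online learning with strongly convex losses and beyond," in *Proc. AISTATS*, 2022.

[17] H. Helson and G. Szegő, "A problem in prediction theory," *Ann. Mat. Pura Appl.*, vol. 51, 1960.

[18] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

[19] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Trans. Inf. Syst. Secur.*, vol. 14, no. 3, 2011.
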